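# Sharp Thresholds for Consistent Localization from Range-Difference Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how weak a sensor deployment can be while a source is still localized consistently from range differences. The noises are i.i.d. Gaussian with variance $\sigma^2$, the source lies in a known compact subset of $\mathbb R^n$, $n\ge2$, and the sensors form an arbitrary deterministic sequence. The separation after $m$ measurements is the least squared distance between the noise-free data of the source and those of a candidate at least $\varepsilon$ away. The deployment conditions of Zeng *et al.* force it to grow linearly in $m$. First, we show that the maximum likelihood (ML) estimate is within $\varepsilon$ of the source with probability tending to one if the separation eventually exceeds $c\sigma^2\log\log m$ for some $c>2$. It is almost surely eventually within $\varepsilon$ if the separation eventually exceeds $c\sigma^2\log m$ for some $c>2/3$. Then, we construct bounded deployments showing that neither constant can be lowered. Finally, we prove that some estimator is strongly consistent at every source if and only if the separation diverges, however slowly, for every source and every $\varepsilon$.

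## I. Introduction

A range difference is the distance from a signal source to a sensor minus its distance to a reference sensor. It is usually obtained from a time difference of arrival. When many noisy range differences are collected, the first requirement on a localization method is that its estimate converge to the source, either in probability (weak consistency) or almost surely (strong consistency).

Whether this is possible depends on the deployment. Boutin and Kemper [2] characterized the ambiguities of the noise-free problem. For noisy data, Zeng *et al.* [1] assumed bounded sensors whose empirical distribution converges to a limit not concentrated on certain quadrics. They derived strong consistency of the ML estimator from Jennrich's theory [3], and designed a two-step estimator that imitates it. Under their assumptions, the separation between the source and other positions grows linearly in the number $m$ of measurements. This excludes, for instance, a receiver that moves along the line from the reference to the source and leaves it only rarely. We determine how far the linear rate can be lowered.

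Regression theory gives partial answers. Wu [4] showed that divergence of the separation is necessary for consistency. In linear models with a fixed design it is also sufficient [5], whereas designs chosen by feedback need a logarithmic margin [6]. For uniformly Lipschitz models, standard entropy arguments [7] show that a large, dimension-dependent multiple of $\log m$ is enough. For i.i.d. observations, Gassiat and van Handel [8] used local entropy to bound the almost sure growth of the likelihood ratio statistic by order $\log\log m$. We find that ML localization can need a full logarithm even with a fixed design.

For i.i.d. Gaussian noise, a compact source region and deterministic sensors, our contributions are as follows.

(i) We prove that separation above $2\sigma^2\log\log m$ and $\frac23\sigma^2\log m$, by any fixed factor, confines the ML estimate in probability and almost surely, respectively. The constants do not depend on the dimension.

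(ii) We construct bounded deployments showing that both constants are optimal in every dimension $n\ge2$.

(iii) We prove that divergence alone is necessary and sufficient for the existence of a strongly consistent estimator, even when $\sigma$ is unknown. The two thresholds are therefore limitations of ML itself.

Several techniques are borrowed. Chaining and peeling are used as in [7]. The first example follows Hartigan's idea [10] of nearly independent alternatives at many scales. The counting in Appendix B is modeled on the eluder dimension of Russo and Van Roy [11]. Building estimators from tests is classical; see Le Cam and Schwartz [12].

**Notations:** The Euclidean norm is $\|\cdot\|$. For sequences, $\langle u,v\rangle_k=\sum_{i\le k}u_iv_i$ and $\|u\|_k^2=\langle u,u\rangle_k$. We write $q_\pm=\max(\pm q,0)$. Constants $C$ may depend on $n$, the source region and their subscripts, but not on $m$ or the sensors.

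## II. Separation and Complexity of the Model

### A. Problem formulation

The reference sensor is at the origin of $\mathbb R^n$, $n\ge2$. Sensor $a_i$ measures
$$d_i=f_i(x^o)+r_i,\qquad f_i(x)=\|a_i-x\|-\|x\| .$$
Two assumptions are in force throughout.

**Assumption 1.** The $r_i$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$.

**Assumption 2.** The source $x^o$ lies in a known compact set $\mathcal X$, and $(a_i)$ is a known deterministic sequence.

Sensors may repeat and need not be bounded. Fix $D\ge1$ with $\|x\|\le D$ on $\mathcal X$. Each $f_i$ is $2$-Lipschitz. Put $h_i(x)=f_i(x)-f_i(x^o)$. Twice the log-likelihood ratio of $x$ to $x^o$ is
$$\ell_m(x)=\sigma^{-2}\big(2\langle r,h(x)\rangle_m-\|h(x)\|_m^2\big).$$
An ML estimate $\hat x_m$ is any measurable maximizer of $\ell_m$ over $\mathcal X$. We write $\Lambda_m=\ell_m(\hat x_m)\ge0$. The normalized *separation* is
$$\Delta_m(\varepsilon)=\sigma^{-2}\min\{\|h(x)\|_m^2:\ x\in\mathcal X,\ \|x-x^o\|\ge\varepsilon\},$$
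with $\min\emptyset=\infty$.

### B. Covering bounds

**Definition 1.** A set $T\subset\mathbb R^m$ has *complexity at most* $K\ge1$ if, for all $R\ge1$ and $\eta\in(0,1]$, the set $\{t\in T:\|t\|\le R\}$ can be covered by $K\eta^{-2n-4}$ balls of radius $\eta R$.

**Lemma 1.** *Let $T$ have complexity at most $K$, and let $\xi$ be a standard Gaussian vector. For $\theta,\delta\in(0,1]$ and $u\ge0$, with probability at least $1-e^{-u}$,*
$$\sup_{t\in T}\big(2\langle\xi,t\rangle-\theta\|t\|^2\big)\le\frac{2+\delta}{\theta}\log K+C_{\theta,\delta}(1+u).$$

The proof is in Appendix A. To bound complexities, we use the squaring identity behind the linear estimator of [1]. For a base point $z$, put $W_i(x)=\|a_i-x\|+\|a_i-z\|+\|x\|-\|z\|$. Then
$$\begin{aligned}\big(f_i(x)-f_i(z)\big)W_i(x)&=\|a_i-x\|^2-\big(f_i(z)+\|x\|\big)^2\\&=-2a_i^\top(x-z)-2f_i(z)\big(\|x\|-\|z\|\big).\end{aligned}\tag{1}$$
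The factor $W_i$ can vanish. However, $W_i(x)\ge\|x-z\|$ whenever $\|x\|\ge\|z\|$, so we take as base point the candidate nearest to the reference. In the next three lemmas, $f$ and $h$ refer to any list of $m$ sensors.

**Lemma 2.** *Let $R>0$ and $\eta\in(0,1]$. Suppose that $\|x\|\ge\|z\|$ and $\|f(x)-f(z)\|\le R$ for all $x$ in a set $S$. Suppose also that either*

*(a) $\tau\le\|x-z\|\le2\tau$ on $S$, for some $\tau>0$; or*

*(b) $\|x-z\|\le\frac\eta4\min_i\|a_i-z\|$ on $S$, where the minimum is positive.*

*Then $f(S)$ can be covered by $C\eta^{-2n-1}$ balls of radius $\eta R$.*

*Proof.* In case (a), split $S$ into $C\eta^{-n}$ pieces of diameter at most $\eta\tau/8$ and choose a point $x'$ in each. In case (b), use one piece and $x'=z$. Since $W_i$ is $2$-Lipschitz, $|W_i(x)/W_i(x')-1|\le\eta/4$ on each piece.

Define $g_i(x)=(f_i(x)-f_i(z))W_i(x)/W_i(x')$. Then $g(x)$ is within $\eta R/4$ of $f(x)-f(z)$. By (1), it lies in a subspace of dimension at most $n+1$ that depends only on the piece. Cover the ball of radius $2R$ in this subspace by $C\eta^{-n-1}$ balls of radius $\eta R/2$. ∎

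**Lemma 3.** *Let $B\subset\mathcal X$ be compact and $\eta\in(0,1]$. The intersection of $f(B)$ with any ball of radius $R$ can be covered by $K\eta^{-2n-2}$ balls of radius $\eta R$, where*

*(i) $K=C\log(em)$ if $R\ge1$;*

*(ii) $K=C_\rho$ for every $R>0$, if all sensors are at distance at least $\rho>0$ from $B$.*

*Proof.* Let $S$ be the compact set of points of $B$ mapped into the closed ball, and let $z\in S$ have least norm. We apply Lemma 2 with $2R$ and $\eta/2$.

For (i), the points with $\|x-z\|\le\eta/(2\sqrt m)$ are mapped into one ball of radius $\eta\le\eta R$. The others lie in at most $C\log(em/\eta)\le C\eta^{-1}\log(em)$ dyadic shells, and case (a) applies to each. For (ii), case (b) handles $\|x-z\|\le\eta\rho/8$, and at most $C_\rho/\eta$ shells remain. ∎

Almost sure statements require control of all sample sizes at once, and this costs a power of $m$. Define
$$T(B)=\{(h_1(x),\dots,h_k(x),0,\dots,0)\in\mathbb R^m:\ x\in B,\ 0\le k\le m\}.$$

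**Lemma 4.** *(i) The set $T(\mathcal X)$ has complexity at most $Cm^{1/3}\log^2(em)$.*

*(ii) Let $B=\{x\in\mathcal X:\|x-x^o\|\le\varepsilon\}$. If $\|a_i-x^o\|\ge\varepsilon+\rho$ for all $i$, with $\rho>0$, then $T(B)$ has complexity at most $C_\rho\log^2(em)$.*

The proof is in Appendix B.

## III. Weak and Strong Consistency of the ML Estimator

**Theorem 1.** *Under Assumptions 1 and 2, the following hold for every $\varepsilon>0$.*

*(i) $\Lambda_m\le(2+o_p(1))\log\log m$. If $\liminf\Delta_m(\varepsilon)/\log\log m>2$, then $\mathbb P(\|\hat x_m-x^o\|\ge\varepsilon)\to0$.*

*(ii) $\limsup\Lambda_m/\log m\le2/3$ almost surely. If $\liminf\Delta_m(\varepsilon)/\log m>2/3$, then almost surely $\|\hat x_m-x^o\|<\varepsilon$ for all large $m$.*

*Proof.* Choose the unit of length so that $\sigma=1$. A point with $\ell_m(x)<0$ cannot be an ML estimate.

(i) Put $L=\log\log m$. We use Lemma 1 with $u=\sqrt L$, so its conclusions hold with probability tending to one. Lemma 3(i) and $\theta=1$ give the bound on $\Lambda_m$.

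Now suppose that $\Delta_k(\varepsilon)\ge c\log\log k$ for all large $k$, with $c>2$. Taking $\theta=1/2$ gives $\ell_m(x)\le5L-\|h(x)\|_m^2/2$ on $\mathcal X$. It therefore suffices to show that $\ell_m<0$ on the deterministic set
$$S=\{x\in\mathcal X:\ \|x-x^o\|\ge\varepsilon,\ \|h(x)\|_m^2\le10L\}.$$
If $S$ is nonempty, let $z\in S$ have least norm. Fix $\gamma\in(2/c,1)$ and an integer $J$ with $5\gamma^J<1$. Put $m_j=\lceil\exp((\log m)^{\gamma^j})\rceil$, so that $m_0=m$ and $\log\log m_j\sim\gamma^jL$. Consider the decreasing sets
$$U_0=S,\qquad U_j=\{x\in S:\|x-z\|\ge1/m_j\},\quad1\le j\le J.$$

On any subset of the first $m$ sensors, $h(U_j)$ has complexity at most $K_j=CL^{n+1}\log m_j$. For $j=0$ this follows from Lemma 3(i). For $j\ge1$, the set $U_j$ lies in $C\log m_j$ dyadic shells. Apply Lemma 2(a) to each, with $R=2\sqrt{10L}$ and with $\eta/R$ in place of $\eta$. Note that $\log K_j\sim\gamma^jL$.

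On $U_J$, Lemma 1 with $\theta=1/2$ gives $\ell_m\le5\gamma^JL-cL/2<0$.

Next let $x\in U_j\setminus U_{j+1}$ with $j<J$, and put $k=m_{j+1}$. Since $\|x-z\|<1/k$ and $|h_i|\le4D$,
$$|\ell_k(x)-\ell_k(z)|\le\frac2k\sum_{i\le k}(2|r_i|+8D)=O_p(1).$$
The variable $\ell_k(z)$ has mean $-\|h(z)\|_k^2$ and standard deviation $2\|h(z)\|_k$. Hence $\ell_k(z)\le-(c-o_p(1))\gamma^{j+1}L$. Lemma 1 with $\theta=1$, applied to sensors $k+1,\dots,m$, gives $\ell_m-\ell_k\le(2+o_p(1))\gamma^jL$ on $U_j$. Thus, uniformly on $U_j\setminus U_{j+1}$,
$$\ell_m\le(2-c\gamma+o_p(1))\gamma^jL .$$
This is negative with probability tending to one. Since $J$ is fixed, (i) follows.

(ii) Fix $\delta\in(0,1)$ and let $M=2^j$. Apply Lemma 1 with $u=2\log j$ twice: with Lemma 3(i) for the first $M$ sensors, and with Lemma 4(i) for the next $M$. By the Borel–Cantelli lemma, almost surely for all large $j$,
$$\sup_{x\in\mathcal X}\big(2\langle r,h(x)\rangle_M-\delta\|h(x)\|_M^2\big)\le C_\delta\log\log M,$$
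$$\sup_{x\in\mathcal X}\ \max_{M<m\le2M}\big(\ell_m(x)-\ell_M(x)\big)\le(2/3+\delta)\log M .$$
Therefore, for all large $j$, all $x\in\mathcal X$ and $M<m\le2M$,
$$\ell_m(x)\le(2/3+2\delta)\log M-(1-\delta)\|h(x)\|_M^2 .$$
Both claims follow by taking $\delta$ small. ∎

For a set $B$ as in Lemma 4(ii), Lemmas 1 and 3(ii) give the first bound below. The last argument, with Lemma 4(ii) in place of Lemma 4(i), gives the second:
$$\sup_B\ell_m=O_p(1),\qquad \sup_B\ell_m=O(\log\log m)\ \text{ almost surely}.\tag{2}$$

## IV. Deployments on Which the ML Estimator Fails

Let $v(a)$ be the vector of all monomials of degree at most two in $a$, and put
$$\lambda_m=\lambda_{\min}\Big(\sum_{i\le m}v(a_i)v(a_i)^\top\Big).$$
The checkable quadric condition of [1] makes $\lambda_m$ grow linearly.

**Theorem 2.** *Let $n\ge2$, $\sigma=1$, $\mathcal X=\{\|x\|\le2\}$ and $\varepsilon\in(0,1)$. In each case below, there are an interior source and a bounded sensor sequence, at positive distance from the source, with the stated properties.*

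*(i) For any $c\in(0,2)$: $\liminf\Delta_m(\varepsilon)/\log\log m\ge c$ and $\liminf\lambda_m/\log\log m>0$, but $\mathbb P(\|\hat x_m-x^o\|>\varepsilon)\to1$.*

*(ii) For any $c\in(0,2/3)$: $\liminf\Delta_m(\varepsilon)/\log m\ge c$ and $\liminf\lambda_m/\log m>0$, but almost surely $\|\hat x_m-x^o\|>\varepsilon$ infinitely often.*

*Moreover, each bound on $\Lambda_m$ in Theorem 1 is attained by a collinear deployment.*

The rest of this section is the proof.

### A. The common construction

Put $(g(m),c^*)=(\log\log m,2)$ in case (i), and $(\log m,2/3)$ in case (ii). Fix a unit vector $\mathbf e$ and parameters $\beta\in(0,1)$, $\varepsilon_1\in(\varepsilon,1)$ and $b>0$ with
$$4\varepsilon_1^2b<c^*.\tag{3}$$
The source is $x^o=(1+\varepsilon_1)\mathbf e$. There are two kinds of sensors.

- *Main sensors* are points $s\mathbf e$ with $0<s<1$, specified below. In both cases, at least a fixed positive fraction of them eventually have $s\ge1/2$.
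- *Auxiliary sensors* make up $(b+o(1))g(m)$ of the first $m$ sensors. A limiting fraction $1-\beta$ of them are at $3\mathbf e$. The rest cycle through a fixed finite subset $F$ of the unit ball on which no nonzero polynomial of degree at most two vanishes identically.

The sensors in $F$ give $\liminf\lambda_m/g(m)\ge\beta b/C_F$. We also claim that
$$\liminf\Delta_m(\varepsilon)/g(m)\ge4(1-\beta)\varepsilon^2b.\tag{4}$$
Indeed, suppose that along a subsequence $x_m\to x$, $\|x_m-x^o\|\ge\varepsilon$ and $\|h(x_m)\|_m^2=O(g(m))$. The main sensors force $\|s\mathbf e-x\|=\|x\|-s$ for some $s\in[1/2,1]$. Hence $x=p\mathbf e$ with $0<p\le2$. At the sensor $3\mathbf e$, we then have $|h_i(x)|=2|1+\varepsilon_1-p|\ge2\varepsilon$, which proves (4).

Given $c<c^*$, choose $b$ so that the right side of (4) equals $c$. Condition (3) holds when $\beta$ is small and $\varepsilon_1$ is close to $\varepsilon$.

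Let $x_m\to\mathbf e$ be possibly random points. Then $|h_i(x_m)|\le2\varepsilon_1+o(1)$. There are finitely many auxiliary sites, and the noise sum at each is almost surely $o(g(m))$. So the auxiliary sensors contribute at least $-(4\varepsilon_1^2b+o(1))g(m)$ to $\ell_m(x_m)$.

All sensors are at least $\varepsilon_1$ from $x^o$, so (2) holds on the $\varepsilon$-ball around $x^o$. In view of (3), it remains to find points tending to $\mathbf e$ at which the main sensors contribute at least $(c^*-o(1))g(m)$. This must happen with probability tending to one in case (i), and infinitely often in case (ii). With the auxiliary sensors removed, the same points prove the last sentence of the theorem.

For $0\le A\le4p$, let $x(p,A)$ be a point with $\|x\|=p$ and $\|x-p\mathbf e\|^2=pA$. It exists because $n\ge2$. By the law of cosines, at the main sensor $s\mathbf e$,
$$h_i(x(p,A))=\sqrt{(p-s)^2+sA}-(p-s).\tag{5}$$
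In the next two subsections, all sums run over main sensors.

### B. Sensors filling a segment

For case (i), let $s$ run through $\frac12,\frac14,\frac34,\frac18,\frac38,\dots$. At time $m$, these values contain one full grid in $(0,1)$ and are contained in another, both with step of order $1/m$.

Let $m^{-1/4}\le t\le1/2$ and $0<A\le t^2$, and put $h^t=h(x(1+t,A))$. By (5),
$$\frac{sA}{3(1+t-s)}\le h_i^t\le\frac{A}{2(1+t-s)}.$$
Hence $\|h^t\|^2$ is of order $mA^2/t$. For $t'\ge2t$, comparison with $\int_0^\infty\frac{du}{(t+u)(t'+u)}=\frac{\log(t'/t)}{t'-t}$ gives
$$\frac{\langle h^t,h^{t'}\rangle}{\|h^t\|\,\|h^{t'}\|}\le C\sqrt{t/t'}\,\log(t'/t),$$
whatever the two admissible values of $A$.

Take $t_j=(\log m)^{-j}$ for $1\le j\le K=\lfloor\log m/(4\log\log m)\rfloor$. At $A=t_j^2$ the squared norm is at least $m^{1/4}/C$. By continuity, we can choose $A_j\le t_j^2$ with $\|h^{t_j}\|^2=2\log K$.

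The standard normal variables $Z_j=\langle r,h^{t_j}\rangle/\|h^{t_j}\|$ have pairwise correlations at most some $\gamma_m\downarrow0$. By Slepian's inequality [13, Theorem 2.2.1], raising correlations makes their maximum stochastically smaller. Thus $\max_jZ_j$ dominates $\sqrt{\gamma_m}\,\zeta_0+\sqrt{1-\gamma_m}\max_{1\le j\le K}\zeta_j$, where the $\zeta_j$ are i.i.d. standard normal. Consequently $\max_jZ_j\ge(1-o_p(1))\sqrt{2\log K}$.

The best of the $K$ points therefore receives the contribution
$$2\sqrt{2\log K}\,\max_jZ_j-2\log K\ge(2-o_p(1))\log\log m.$$
All $K$ points tend to $\mathbf e$ uniformly, which proves (i).

### C. A sensor advancing toward the source

For case (ii), let a receiver stop at $s_j\mathbf e$ for $j=3,4,\dots$ and take $T_j$ measurements there, where
$$s_j=1-\frac1{\log j},\qquad T_j=\lceil j^2\log^{10}j\rceil .$$
Stop $j$ ends at time $m=j^{3+o(1)}$. Let $Z_j$ be its noise sum divided by $\sqrt{T_j}$. The $Z_j$ are i.i.d. standard normal.

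Place a candidate beside the current stop: $x_j=x(s_j,A_j)$ with $s_jA_j=2\log j/T_j$. Then $x_j\to\mathbf e$. By (5), stop $j$ contributes exactly
$$2\sqrt{2\log j}\,Z_j-2\log j$$
to $\ell_m(x_j)$.

For an earlier stop $l$, we have $s_j-s_l\ge(j-l)/(j\log^2j)$. So (5) gives
$$0\le h_i(x_j)\le\frac{j\log^3j}{T_j\,(j-l)} .$$
The sum of squares over all earlier stops is at most $2/\log^4j$. Their total contribution is Gaussian, with mean and variance $O(\log^{-4}j)$. It tends to zero almost surely by the Borel–Cantelli lemma.

Finally, $\mathbb P(Z_j\ge\sqrt{2\log j})\sim1/(j\sqrt{4\pi\log j})$ is not summable. By independence, this event occurs infinitely often almost surely. At the end of each such stop, the main sensors contribute at least $2\log j-o(1)=(2/3-o(1))\log m$. This proves (ii). ∎

Jacob [9, Proposition 3.1] states strong consistency of least squares in Lipschitz models under two conditions: the separation diverges, and $\sum_kh_k(x)^2/\|h(x)\|_k^4$ is uniformly bounded for $x$ away from $x^o$. If this sum is started after the separation has become positive, it is bounded by telescoping. Theorem 2, together with (6) below, shows that the statement fails under that reading.

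## V. Consistent Localization Under the Minimal Condition

**Theorem 3.** *Under Assumptions 1 and 2, the following are equivalent.*

*(i) $\sum_{i=1}^\infty(f_i(x)-f_i(z))^2=\infty$ for all distinct $x,z\in\mathcal X$.*

*(ii) Some estimator is weakly consistent at every $x^o\in\mathcal X$.*

*(iii) Some estimator that does not use $\sigma$ is strongly consistent at every $x^o\in\mathcal X$, and converges in probability uniformly over $\mathcal X$.*

By Dini's theorem, (i) holds exactly when $\Delta_m(\varepsilon)\to\infty$ for all $x^o$ and $\varepsilon$.

*Proof.* Clearly (iii) implies (ii). The implication from (ii) to (i) is Wu's [4]: a finite sum makes the two Gaussian product laws equivalent, so no subsequence of estimates can converge almost surely to different limits under them.

Assume (i). Call two subsets $A,B$ of $\mathcal X$ *testable* if, for every $\delta\in(0,1)$, some test using finitely many measurements decides between them with error at most $\delta$, for every source in $A\cup B$ and every $\sigma\in[\delta,1/\delta]$. This property is preserved by finite unions on either side. So compact sets $A,B$ are testable if every pair in $A\times B$ has testable relative neighborhoods. Let $E$ be the closed set of subsequential limits of $(a_i)$ in $\mathbb R^n$.

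**Step 1.** If $\limsup_i|f_i(z)-f_i(x)|>0$, then $z$ and $x$ have testable neighborhoods. Choose a subsequence on which the difference has one sign and stays away from zero, and average $d_i-f_i(x)$ along it. The Lipschitz bound extends this test to small neighborhoods.

**Step 2.** Two disjoint compact sets $A,B$ are testable if each is either a single point or disjoint from $E$. After finitely many sensors are discarded, the conclusion of Lemma 3(ii) holds for both sets. By Dini's theorem, the distance $R_m$ between $f(A)$ and $f(B)$ tends to infinity.

Select the set with the smaller minimum residual. If $x^o\in A$ and the test errs, then some $t\in h(B)/\sigma$ satisfies
$$2\langle r/\sigma,t\rangle-\|t\|^2/2\ge\|t\|^2/2\ge R_m^2/(2\sigma^2).$$
The set $h(B)/\sigma$ has bounded complexity. By Lemma 1, the error probability tends to zero uniformly over $x^o\in A$ and $\sigma\le1/\delta$. The case $x^o\in B$ is symmetric.

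**Step 3.** Suppose that $z\in E$, $x\ne z$ and $f_i(z)-f_i(x)\to0$. Then $\|a-x\|-\|a-z\|$ is constant on $E$. Taking $a=z$ shows that the constant is $\|x-z\|$. By the equality case of the triangle inequality, $E$ lies on the ray from $z$ pointing away from $x$.

Thus $x\notin E$, the set $E$ is collinear, and $z$ is an endpoint of its convex hull. Let $E_0$ be the set of these endpoints, or the empty set if $E$ is not collinear. It has at most two elements. Steps 1 and 2 now give two facts:

- Disjoint compact sets that avoid $E_0$ are testable.
- Each point of $E_0\cap\mathcal X$ is testable against any compact set not containing it.

**Step 4.** Any disjoint compact sets $A,B$ are testable. Given $\delta$, test each point of $E_0\cap A$ against $B$, and each point of $E_0\cap B$ against $A$. These tests use finitely many measurements. By continuity, their errors stay below $2\delta$ when each point is enlarged to a small open neighborhood.

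What remains of $A$ and $B$ is compact and avoids $E_0$. Each set is now covered by at most three pieces, with a test of error at most $2\delta$ for each opposing pair. Select $A$ if one of its pieces wins all its tests. The error is at most $6\delta$.

**Step 5.** At stage $k$, cover $\mathcal X$ by finitely many compact subsets of diameter at most $1/k$. Test every disjoint pair, with total error at most $2^{-k}$ for $\sigma\in[1/k,k]$. Output a point of the first subset that wins all its tests, or a fixed point if there is none.

With probability at least $1-2^{-k}$, a subset containing $x^o$ wins all its tests. Every other winner then meets it, so the output is within $2/k$ of $x^o$. Run the stages in order, and at time $m$ report the last one completed. This gives uniform convergence in probability, and the Borel–Cantelli lemma gives almost sure convergence. ∎

The three theorems yield conditions that can be checked without knowing the source.

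**Corollary 1.** *Suppose, in addition to Assumptions 1 and 2, that the sensors are bounded.*

*(i) If $\lambda_m\to\infty$, a strongly consistent estimator exists.*

*(ii) If $\lambda_m/\log\log m\to\infty$, the ML estimator is weakly consistent.*

*(iii) If $\lambda_m/\log m\to\infty$, the ML estimator is strongly consistent.*

*In (ii) and (iii), no finite lower bound on the ratio can replace its divergence.*

*Proof.* For $x,z\in\mathcal X$, put $u=\|a-x\|$, $w=\|a-z\|$ and $c=\|x\|-\|z\|$. Since $u^2-w^2$ is affine in $a$, the function
$$Q(a)=(u^2-w^2-c^2)^2-4c^2w^2=(u-w-c)(u+w+c)(u-w+c)(u+w-c)$$
is a quadratic polynomial. Its quadratic part has eigenvalues $4(\|x-z\|^2-c^2)$ and $-4c^2$, so its coefficient vector has norm at least $\|x-z\|^2/C$. At $a=a_i$, the first factor is $f_i(x)-f_i(z)$ and the others are bounded. Hence
$$\lambda_m\|x-z\|^4\le C'\|f(x)-f(z)\|_m^2,\tag{6}$$
where $C'$ also depends on the bound on the sensors. Theorems 1 and 3 give (i)–(iii).

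For the last claim, use Section IV with $\beta=1/2$, $\varepsilon_1=2\varepsilon$ and $b=1/(32\varepsilon^2)$. Then (3) holds, and $\beta b/C_F$ is arbitrarily large for small $\varepsilon$. ∎

In particular, both deployments of Theorem 2(i)–(ii) admit a strongly consistent estimator. On the second, the ML estimator is weakly but not strongly consistent.

## VI. Conclusion

For Gaussian range-difference measurements with deterministic sensors and a compact source region, the linear separation required in [1] can be reduced to mere divergence, and no further. In the worst case over deployments, the ML estimator needs more. Its thresholds are $2\sigma^2\log\log m$ in probability and $\frac23\sigma^2\log m$ almost surely. These results concern consistency only. We make no claim about the running time or asymptotic efficiency of the estimator in Theorem 3.

## Appendix A. Proof of Lemma 1

For $R\ge1$, let $G_R=\sup\{\langle\xi,t\rangle:t\in T,\ \|t\|\le R\}$. Fix a small $\eta$ and chain through covers of radii $2^{-j}\eta R$, $j\ge0$. Their sizes are at most $N_j=K(2^{-j}\eta)^{-2n-4}$. The expected maximum of $N$ centered Gaussian variables with standard deviations at most $s$ is at most $s\sqrt{2\log N}$. Therefore
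$$\begin{aligned}\mathbb EG_R&\le(1+\eta)R\sqrt{2\log N_0}+\sum_{j\ge1}3\cdot2^{-j}\eta R\sqrt{4\log N_j}\\&\le R\big((1+6\eta)\sqrt{2\log K}+C_\eta\big).\end{aligned}$$

The Borell–TIS inequality [13, Theorem 2.1.1] gives $\mathbb P(G_R>\mathbb EG_R+R\sqrt{2v})\le e^{-v}$. Use $v=u+\log(2R^2)$ for $R=1,2,\dots$, and put $b=(1+6\eta)\sqrt{2\log K}+C_\eta+\sqrt{2u}$. With probability at least $1-e^{-u}$, every $t\in T$ satisfies
$$\langle\xi,t\rangle\le(\|t\|+1)\Big(b+\sqrt{2\log\big(2(\|t\|+1)^2\big)}\Big).$$
Twice the part not involving $b$ is at most $\eta\theta\|t\|^2+C_{\eta,\theta}$. Maximizing over $\|t\|$ gives
$$2\langle\xi,t\rangle-\theta\|t\|^2\le\frac{b^2}{(1-\eta)\theta}+2b+C_{\eta,\theta}.$$
Take $\eta$ small in terms of $\delta$, and absorb the cross terms by Young's inequality. ∎

## Appendix B. Proof of Lemma 4

Let $B=\mathcal X$ in part (i). We show that $\|h(x)\|_k^2$ is comparable to a convex function of $(x,\|x\|)$ once $\|x\|$ is confined to a suitable interval. A volume argument then limits how often a cover must be renewed as $k$ grows.

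**Step 1: a convex surrogate.** Put
$$q_i(p)=f_i(x^o)+p,\quad \alpha_i=-2(a_i,f_i(x^o)),\quad y(x)=(x-x^o,\|x\|-\|x^o\|).$$
Then $\|y(x)\|\le3D$ and $h_i(x)=\|a_i-x\|-q_i(\|x\|)$. By (1), $\|a_i-x\|^2-q_i(\|x\|)^2=\alpha_i^\top y(x)$. Define
$$\psi(q,t)=q_-^2+\frac{t^2}{q_+^2+|t|},$$
with $0/0=0$. This function is even and convex in $t$. It satisfies $\psi(q,\kappa t)\le\kappa^2\psi(q,t)$ for $\kappa\ge1$, and $\big|\psi(q,t)-|t|\big|\le q^2$. For $w\ge0$,
$$\tfrac14(w-q)^2\le\psi(q,w^2-q^2)\le4(w-q)^2.\tag{7}$$
To check (7), put $\mu=\max(w,|q|)$. Then $q^2+|w^2-q^2|\in[\mu^2,2\mu^2]$ and $(w+|q|)^2\in[\mu^2,4\mu^2]$, which settles both signs of $q$.

**Step 2: intervals of radii.** Call $I=[p,p+\delta]\subset[0,D]$ *light* if
$$\delta^2\,\#\{i\le m:|q_i(p)|<2\delta\}\le1 .$$
For such an interval, put $\Psi_k(y)=\sum_{i\le k}\psi(q_i(p),\alpha_i^\top y)$.

Let $\|x\|\in I$. If $|q_i(p)|\ge2\delta$, replacing $q_i(p)$ by $q_i(\|x\|)$ changes the $i$th term by a factor of at most $4$. Otherwise both values are at most $3\delta$ in modulus, and the term changes by at most $18\delta^2$. With (7), this gives, for all $k\le m$,
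$$\Psi_k(y(x))\le16\|h(x)\|_k^2+18,\qquad\|h(x)\|_k^2\le16\Psi_k(y(x))+72.\tag{8}$$

Starting from $[0,D]$, bisect every interval that is not light. At length $\delta$, each sensor is counted by at most four dyadic intervals. Hence at most $\min(D/\delta,4m\delta^2)$ intervals of that length are bisected. The process terminates, and summing over dyadic $\delta$ gives a partition into $J\le Cm^{1/3}$ light intervals.

In part (ii), $q_i(p)\ge\rho$ whenever $p\ge\|x^o\|-\varepsilon$. So the norms of points of $B$ are covered by $J\le C_\rho$ light intervals of length at most $\rho/2$.

**Step 3: counting epochs.** Fix $R\ge1$ and a large constant $H=H(n)$. Put $k_0=0$. Given $k_j$, let $k_{j+1}$ be the least $k\le m$ for which some $x_j\in B$ satisfies
$$\|h(x_j)\|_{k_j}\le R,\qquad\|h(x_j)\|_k>HR.$$
Stop if there is no such $k$. Each $k_j$ starts an *epoch*, which ends at $k_{j+1}-1$, or at $m$ for the last one. Assign each index $j$ for which $x_j$ exists to a light interval containing $\|x_j\|$. We claim that each interval receives at most $C\log(em)$ indices.

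Fix an interval and consider the decreasing symmetric convex sets
$$\Gamma_k=\{y\in\mathbb R^{n+1}:\ \|y\|\le3D,\ \Psi_k(y)\le35R^2\}.$$
Let $j$ be assigned to this interval, and put $y_j=y(x_j)\neq0$. By (8), $\Psi_{k_j}(y_j)\le34R^2$, so $y_j\in\Gamma_{k_j}$. For large $H$, (8) also gives $\Psi_{k_{j+1}}(y_j)>35(2n+2)^2R^2$. Hence $y_j/(2n+2)\notin\Gamma_{k_{j+1}}$.

Let $V$ be the $n$-dimensional volume of the projection of $\Gamma_{k_j}$ on $y_j^\perp$. In a symmetric convex set, the central chord is longest among parallel chords. Therefore $\operatorname{vol}\Gamma_{k_{j+1}}\le V\|y_j\|/(n+1)$. The Steiner symmetral of $\Gamma_{k_j}$ about $y_j^\perp$ is convex and contains both the projection and $\pm y_j$. Therefore $\operatorname{vol}\Gamma_{k_j}\ge2V\|y_j\|/(n+1)$. Each assigned index thus at least halves the volume.

On the other hand, $\Psi_{k_j}(0)\le\Psi_{k_j}(y_j)\le34R^2$, and
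$$\Psi_k(y)-\Psi_k(0)\le Cm\|y\|\qquad(\|y\|\le1).$$
Indeed, $|\alpha_i^\top y|\le3\|a_i\|\|y\|$. If $\|a_i\|\le4D$, the $i$th increment is at most $12D\|y\|$. Otherwise $q_i(p)\ge\|a_i\|/2$, and the increment is at most $36\|y\|^2$.

So for every assigned $j$, the set $\Gamma_{k_j}$ contains a ball of radius $1/(Cm)$ and lies in one of radius $3D$. This proves the claim. There are at most $CJ\log(em)$ epochs in total.

**Step 4: covering each epoch.** Let an epoch end at time $k^*$. Consider an element of $T(B)$ of norm at most $R$ whose index $k$ lies in this epoch. By construction, it is a truncation of a vector $(h_1(x),\dots,h_{k^*}(x))$ of norm at most $HR$.

Lemma 3(i) covers these vectors by $C\log(em)\eta^{-2n-2}$ balls of radius $\eta R/2$, with centers $w$ of norm at most $(H+1)R$. Truncation does not increase distances. The truncations of one center are covered by $C\eta^{-2}$ balls of radius $\eta R/2$, as is seen by grouping the indices $k$ according to $\lfloor4\|w\|_k^2/(\eta R)^2\rfloor$.

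Altogether, $CJ\log^2(em)\eta^{-2n-4}$ balls of radius $\eta R$ suffice. The two bounds on $J$ from Step 2 complete the proof. ∎

## References

[1] G. Zeng, B. Mu, L. Shi, J. Chen, and J. Wu, "Consistent and asymptotically efficient localization from range-difference measurements," arXiv:2302.03311, 2023.

[2] M. Boutin and G. Kemper, "Global positioning: the uniqueness question and a new solution method," arXiv:2310.09261, 2023.

[3] R. I. Jennrich, "Asymptotic properties of non-linear least squares estimators," *Ann. Math. Statist.*, vol. 40, 1969.

[4] C.-F. Wu, "Asymptotic theory of nonlinear least squares estimation," *Ann. Statist.*, vol. 9, 1981.

[5] T. L. Lai, H. Robbins, and C. Z. Wei, "Strong consistency of least squares estimates in multiple regression II," *J. Multivariate Anal.*, vol. 9, 1979.

[6] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, 1982.

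[7] S. van de Geer, "Estimating a regression function," *Ann. Statist.*, vol. 18, 1990.

[8] E. Gassiat and R. van Handel, "Consistent order estimation and minimal penalties," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[9] C. Jacob, "Conditional least squares estimation in nonstationary nonlinear stochastic regression models," *Ann. Statist.*, vol. 38, 2010.

[10] J. A. Hartigan, "A failure of likelihood asymptotics for normal mixtures," in *Proc. Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, vol. II, 1985.

[11] D. Russo and B. Van Roy, "Eluder dimension and the sample complexity of optimistic exploration," in *Advances in Neural Information Processing Systems*, 2013.

[12] L. Le Cam and L. Schwartz, "A necessary and sufficient condition for the existence of consistent estimates," *Ann. Math. Statist.*, vol. 31, 1960.

[13] R. J. Adler and J. E. Taylor, *Random Fields and Geometry*. Springer, 2007.
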